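# Without sample splitting, data adaptive covariate balancing can reverse the sign of a causal effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel balancing weights adjust for confounding by making each treatment group resemble the full sample. De and Huling (2025) learn the kernel from a random forest whose response is the pair of treatment and outcome, and they advise growing it on a separate subsample. We ask what the weighted estimator estimates when one sample serves both purposes.

We find its probability limit in a model with a bounded outcome, nonzero conditional effects, a fixed number of detectable binary covariates, and polynomially many independent fair binary null covariates. The forest has many greedy trees, a polynomial number $m$ of candidates per split, and leaves of size between $(\log n)^4$ and $n^{o(1)}$. Its fitted values are consistent, and so is the estimator that balances any one of its trees. Yet at the usual scale of the weight penalty, balancing the forest kernel replaces each conditional effect by the slope of the *minor* principal axis of treatment and outcome, which has the opposite sign. In a 1:1 randomized trial with only null covariates, the limit is $-2\,\mathrm{sd}(Y)\,\mathrm{sign}(\tau)$.

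We obtain the limit over a range of penalties. When the conditional effects share a sign, consistency in that range holds exactly when the rescaled penalty outgrows $\log m$. For the trial with equal arm variances we also treat fixed $m$. There, in the limit of small effects and penalties, the sign reverses exactly when $m\ge34$.

## 1 Introduction

Comparisons of treated and control units in an observational study must be adjusted for confounding. Distributional balancing does this with weights that minimize a kernel distance between each group and the full sample (Kallus, 2020; Huling and Mak, 2024). With many covariates, a fixed kernel spends most of its effort on variables that do not matter. De and Huling (2025) therefore grow a random forest (Breiman, 2001) on the standardized treatment and outcome jointly. Their kernel is the fraction of trees in which two units share a leaf (Scornet, 2016). Shen et al. (2025) use outcome forests in a similar way, and Yi and Bradic (2026) and Angelim and Leite (2026) design other forests for balancing.

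Such a kernel depends on the outcomes. De and Huling recommend sample splitting, as do Shen et al. and Jin and Zubizarreta (2025), in line with honest trees (Athey and Imbens, 2016) and cross-fitting (Chernozhukov et al., 2018). The usual concern is overfitting. Stratifying on in-sample predictions causes bias (Abadie et al., 2018), in-sample forest fits can spoil coverage in simulations (Karim and Fu, 2026), and in-bag forest proximities exaggerate class separation (Rhodes et al., 2023). On the other hand, sufficiently stable and accurate learners need no splitting in debiased estimation (Chen et al., 2022). One might therefore expect splitting to be unnecessary when the leaves are large and the forest does not overfit. To our knowledge, the limit of the unsplit balancing estimator has not been determined.

We determine it in a sparse model with binary covariates, and the expectation turns out to be wrong. Once the informative covariates are used up, a tree splits on whichever null candidate happens to align best with the leading principal component of treatment and outcome. In a large node this alignment is too weak to affect the fitted values. However, it is the same in every tree, while the rest of each split averages out. The forest kernel thus treats the principal component as a covariate to be balanced. If the effect is positive, the component increases in both treatment and outcome, so the treated group can match the control group only by having *lower* weighted outcomes.

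Theorem 3.1 measures this feature of the kernel, including its leading constant. Theorem 3.2 gives the resulting limit of the estimator. Both concern greedy trees that must find the confounders themselves, and both allow the regression default $m=p/3$. Theorem 3.3 treats fixed $m$ in a randomized trial. Proposition 1 shows that single trees and sample splitting remain consistent. Proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Assumptions and notation

We observe $n$ independent copies of $(X,A,Y)$, where $A\in\{0,1\}$ and $Y=Y(A)$. The target is $\tau=E\{Y(1)-Y(0)\}$. Write $X=(S,\xi)\in\{-1,1\}^p$. The vector $S$ has fixed dimension $d\ge0$ and holds the confounders, instruments and precision variables. The null covariates $\xi$ are independent fair signs, independent of $(S,A,Y(0),Y(1))$. The law of $O=(S,A,Y)$ does not depend on $n$.

For each stratum $s$, let $q(s)=P(S=s)$ and $\pi_a(s)=P(A=a\mid S=s)$. Let $\mu_a(s)$ and $\sigma_a^2(s)$ be the mean and variance of $Y$ given $S=s$ and $A=a$. Put $\tau(s)=\mu_1(s)-\mu_0(s)$ and $P_a=P(A=a)$. With $\sigma_A,\sigma_Y$ the marginal standard deviations, set $Z=(A/\sigma_A,Y/\sigma_Y)$.

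**Condition 1.** $Y$ is bounded and $Y(a)\perp\!\!\!\perp A\mid S$. For all $a$ and $s$, the numbers $q(s)$, $\pi_a(s)$, $\sigma_a^2(s)$ and $|\tau(s)|$ are positive.

**Condition 2.** For every subcube $\Gamma\subseteq\{-1,1\}^d$ and every coordinate $j$ that $\Gamma$ does not fix,
$$E(Z\mid S\in\Gamma,S^j=1)\ne E(Z\mid S\in\Gamma,S^j=-1).$$

Condition 2 makes the informative covariates visible to a greedy tree. It holds for generic laws and is empty when $d=0$. Syrgkanis and Zampetakis (2020) study regression forests in a similar setting.

### 2.2 The forest kernel and its balancing weights

The forest has $T$ trees of depth $D$, drawn independently given the data. We allow $T=\infty$. Each tree is trained on the units with $B_i=1$, where the $B_i$ are independent Bernoulli$(f)$ variables and $f\in(0,1]$ is fixed.

Each node draws an ordered list of $m$ distinct covariates uniformly at random. Among those not used by its ancestors, it chooses the one with the largest *gain*. The gain is the decrease in the total sum of squares of $\tilde Z_i=(A_i/\hat\sigma_A,Y_i/\hat\sigma_Y)$, where $\hat\sigma_A,\hat\sigma_Y$ are full-sample standard deviations. This is the criterion of De and Huling. Ties go to the earlier candidate. If all candidates have been used, which requires $m<D$, a random unused covariate is taken.

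For all $n$ units, $K_{ij}$ is the fraction of trees in which $i$ and $j$ share a leaf. The average leaf size is $N=n2^{-D}$.

**Condition 3.** For some fixed $\varepsilon>0$:

- (a) $n^\varepsilon\le p\le n^{1/\varepsilon}$, $N\ge(\log n)^4$, $\log N=o(\log n)$ and $T\ge N$.
- (b) $n^\varepsilon\le m\le(1-\varepsilon)p$, and $m\ge\varepsilon p$ if $d\ge1$.

The weights of De and Huling minimize
$$\mathrm{MMD}^2(F_{n,1,w},F_n)+\mathrm{MMD}^2(F_{n,0,w},F_n)+\tfrac\lambda2\|w\|^2$$
subject to $\sum_{A_i=a}w_i=n_a$. Here MMD is the maximum mean discrepancy for $K$, $n_a$ is the size of arm $a$, and $F_{n,a,w}$ and $F_n$ are the weighted arm distribution and the sample distribution of $X$.

The problem separates by arm. Put $\gamma=n^2\lambda/2$ and $v_i=w_i1\{A_i=a\}/n_a$. In arm $a$ we minimize
$$\Phi_a(v)=n\,r^\top Kr+\gamma(n_a/n)^2\,n\|v\|^2,\qquad r=v-\mathbf 1/n,\tag{1}$$
over vectors $v$ that are supported on the arm and sum to one. With minimizers $\hat v^{(a)}$, the estimator is $\hat\tau_w=\sum_i(\hat v_i^{(1)}-\hat v_i^{(0)})Y_i$.

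Throughout, $L=\log m$ and $\ell=\log\log n$.

**Condition 4.** $\gamma\log n/\ell^2\to\infty$ and $\gamma/N\to0$.

This includes every constant $\gamma>0$. That is the usual scale, at which (1) is proportional to a worst-case mean squared error over a fixed ball of the kernel's Hilbert space (Kallus, 2020).

### 2.3 Principal axes of treatment and outcome

Let $\nu(s)$ be the larger eigenvalue of $\mathrm{Cov}(Z\mid S=s)$, with eigenvector $(e_1,e_2)$. The off-diagonal entry of this matrix is $\pi_0(s)\pi_1(s)\tau(s)/(\sigma_A\sigma_Y)\ne0$, so its eigenvalues are distinct. In the original units, the minor axis has slope
$$\tau^\perp(s)=-\frac{\sigma_Ye_1}{\sigma_Ae_2}=-\frac{\sigma_Y^2\nu(s)-\mathrm{Var}(Y\mid S=s)}{\pi_0(s)\pi_1(s)\,\tau(s)}.\tag{2}$$
The last numerator is positive, so $\tau^\perp(s)$ and $\tau(s)$ have opposite signs. The leading principal component is
$$U=\beta(S)\big[Y-E(Y\mid S)-\tau^\perp(S)\{A-\pi_1(S)\}\big],$$
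where $\beta(s)>0$ is chosen so that $\mathrm{Var}(U\mid S)=1$.

We identify a function of a unit with the vector of its $n$ sample values, and we multiply such vectors coordinatewise.

## 3 Methods

### 3.1 Imbalance as measured by the in-sample kernel

**Theorem 3.1.** *Assume Conditions 1–3 and fix $\alpha\in(0,1)$.*

*(a) There is $\Lambda_n=O_P(\ell)$ such that, simultaneously for all $r\in\mathbb R^n$,*
$$n\,r^\top Kr\ \ge\ (1-\alpha)\,2fL\sum_s\frac1{q(s)}\Big(\sum_{i:S_i=s}r_iU_i\Big)^2-\Lambda_n\,n\|r\|^2 .$$

*(b) For each fixed bounded function $h(O)$ with $E(h\mid S)=0$,*
$$n^{-1}h^\top Kh\ \le\ (1+\alpha)\,2fL\,E\{E(hU\mid S)^2\}+O_P(\ell).$$

Within each stratum, $K$ acts as though $U$ were an eigenvector with eigenvalue $2f\log m$. Fixed bounded functions that are conditionally centered and uncorrelated with $U$ receive only $O_P(\log\log n)$. Part (a) holds for all $r$ at once, so it applies to weights computed from $K$.

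### 3.2 Asymptotic results for balancing weights without sample splitting

For $\kappa\in[0,\infty]$, define
$$\omega_a(s)=\frac{2f\beta(s)^2\pi_a(s)\sigma_a^2(s)}{2f\beta(s)^2\pi_a(s)\sigma_a^2(s)+\kappa P_a^2},\qquad \Omega_\kappa(s)=\pi_0(s)\omega_1(s)+\pi_1(s)\omega_0(s).$$
Then $\Omega_\kappa(s)$ decreases from $1$ at $\kappa=0$ to $0$ at $\kappa=\infty$.

**Theorem 3.2.** *Assume Conditions 1–4 and $\gamma/\log m\to\kappa\in[0,\infty]$. Then*
$$\hat\tau_w\ \overset{p}{\to}\ E\big[\{1-\Omega_\kappa(S)\}\,\tau(S)+\Omega_\kappa(S)\,\tau^\perp(S)\big].$$
*In particular, $\hat\tau_w\overset{p}{\to}E\,\tau^\perp(S)$ for every constant $\gamma>0$.*

Suppose that all $\tau(s)$ have the same sign. For constant $\gamma$, the estimate then has the wrong sign with probability tending to one. Passing to subsequences shows that, under Conditions 1–4, $\hat\tau_w$ is consistent if and only if $\gamma/\log m\to\infty$.

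The limit at $\kappa=0$ does not involve $f$. Training each tree on its own half of the sample therefore does not help if the kernel is then evaluated on all units.

Requiring nonnegative weights need not help either. The limit at $\kappa=0$ is unchanged if, for all $a$ and $s$, the value $E(Y\mid S=s)+\{a-\pi_1(s)\}\tau^\perp(s)$ lies strictly between the essential infimum and supremum of $Y$ given $S=s$, $A=a$.

### 3.3 Toy example illustrating the reversal in a randomized trial

Take $d=0$ and $P_1=1/2$, so that there is nothing to adjust for. With $\rho=\mathrm{Corr}(A,Y)$ we have $\tau=2\sigma_Y\rho$, and (2) gives
$$\tau^\perp=-2\sigma_Y\,\mathrm{sign}(\tau).$$
For constant $\gamma$, any nonzero effect is asymptotically reported as two standard deviations in the other direction.

Prognostic covariates can make matters worse. In a 1:1 trial with $d\ge1$ and a constant effect, we have $\nu(s)\ge1$, and hence
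$$|E\,\tau^\perp(S)|\ge\frac{4\,\mathrm{Var}\{E(Y\mid S)\}}{|\tau|}.$$
This lower bound grows as the true effect shrinks.

The limits above are approached only as $\log m$ grows, so we also give the limit for fixed $m$. Draw $m$ independent standard normal pairs $(G_+,G_-)$ and select the one that maximizes $(1+\rho)G_+^2+(1-\rho)G_-^2$. Let $M_\pm$ be the mean of $G_\pm^2$ for the selected pair. Put $H_m=\sum_{j\le m}j^{-1}$ and $H'_m=\sum_{j\le m}j^{-2}$.

**Theorem 3.3.** *Assume Conditions 1 and 3(a), with $d=0$, $P_1=1/2$, $\sigma_0=\sigma_1$, $f=1$ and $T\ge N^2$. Fix $m\ge1$ and $\gamma>0$. Then*
$$\hat\tau_w\ \overset{p}{\to}\ \tau-2\sigma_Y\,\frac{(1-\rho^2)(M_+-M_-)}{2+\gamma+(1-\rho)M_++(1+\rho)M_-}.$$
*For every $m\ge2$, the asymptotic bias is nonzero and opposite in sign to $\tau$. As $\rho\to0$, the ratio of the limit to $\tau$ tends to*
$$\frac{2+\gamma+4H_m-H_m^2-H_m'}{2+\gamma+2H_m}.\tag{3}$$
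*At $\gamma=0$, expression (3) is negative exactly when $m\ge34$.*

At $\gamma=0$, (3) equals $0.90$ for $m=2$ and about $0.46$ for $m=10$. Ten candidates per split can thus remove more than half of a small effect.

### 3.4 Weights that remain consistent

**Proposition 1.** *Assume Conditions 1–4.*

*(a) The forest's fitted values converge to $E(Z\mid X_i)$ in empirical mean square, in probability.*

*(b) The estimator that uses the kernel of a single tree in (1) is consistent. So is the average of these estimators over the forest.*

*(c) If the forest is grown on an independent sample of size $n$, then $\hat\tau_w$ is consistent.*

Part (a) shows that the reversal occurs without overfitting in the usual sense. Part (b) shows that the order of operations matters. Balancing each tree and then averaging is consistent, while averaging the same trees and then balancing gives the limit in Theorem 3.2.

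## 4 Discussion

Sample splitting can determine the sign of the estimate produced by the multivariate forest kernel. Our results support the advice of De and Huling (2025). In the model studied here, they also give two consistent alternatives that use the whole sample: average the weights of the individual trees, or take $\log m\ll\gamma\ll N$. We have not shown that either alternative permits root-$n$ inference.

The proofs use independent fair binary null covariates, Bernoulli subsampling and growing leaves. They do not cover optimized cut points on continuous covariates, bootstrap resampling, or leaves of bounded size. The results are asymptotic and make no claim about any published data analysis.

## Supplementary Material

Constants $C,c>0$ may depend on the law of $O$, on $f$ and $\varepsilon$, and on the fixed $h$ and $\alpha$. We take $n$ large. Sections S.2–S.6 assume Conditions 1–3, so that $D\asymp L\asymp\log n$ and $2^D=n^{1-o(1)}$.

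### S.1 Cells and gains

A *cell* $t$ is the set of units obtained by restricting $S$ to a subcube $\Gamma$ and fixing $k\le D$ null covariates. Its nominal size is $n_t=n2^{-k}P(S\in\Gamma)\ge cN$. Every node is a cell, and a node at depth $k$ has $n_t\asymp n2^{-k}$. A node is *resolved* if it fixes all of $S$.

Call $t$ *regular* if
$$\Big|\sum_{i\in t}\phi_i-n_tE(\phi\mid S\in\Gamma)\Big|\le C_0\sqrt{n_t}\,\log n$$
for every product $\phi$ of two of $1,A,Y,U,h$, with or without a further factor $B$. There are $e^{O(\log^2n)}$ cells. By Bernstein's inequality, for large $C_0$ the event $\mathcal R$ that all cells are regular has probability at least $1-e^{-\log^2n}$. Its complement is negligible in the expectation of any polynomially bounded quantity. Put $\eta=\log n/\sqrt N\le1/\log n$.

For a node $t$, let $z_i=B_i1_t(i)(\tilde Z_i-\bar Z_t)$, where bars denote means over the training units in $t$. Let $V_t\subset\mathbb R^n$ be the column space of the matrix with rows $z_i$. Let $u_t,u_t'$ be its left singular vectors, and let $\nu_t\ge\nu_t'$ be the corresponding eigenvalues of the node's covariance matrix. A column $x\in\{-1,1\}^n$ has gain
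$$\mathcal G_t(x)=\frac{\nu_t(u_t\cdot x)^2+\nu_t'(u_t'\cdot x)^2}{1-\bar x_t^2}\ \ge\ \nu_t(u_t\cdot x)^2,$$
with gain zero if a child has no training units.

Each $\mathrm{Cov}(Z\mid S\in\Gamma)$ is positive definite. If $t$ and the root are regular, the node covariance is within $O(\eta)$ of it. Every unit vector in $V_t$ is then $n_t^{-1/2}B1_t$ times an affine function of $(A,Y)$ with bounded coefficients. In particular, its entries are $O(N^{-1/2})$.

Applying regularity to $t$ and to its possible children gives the following facts on $\mathcal R$, at every node of depth less than $D$.

**(F1)** Let $x$ be an unused null column. A unit vector in $V_t$ has squared norm $1/2+O(\eta)$ on each half of $t$ defined by $x$, and inner product $O(\log n)$ with $x$. Also $\bar x_t=O(\eta)$. Hence
$$\mathcal G_t(x)=\nu_t(u_t\cdot x)^2+\nu_t'(u_t'\cdot x)^2+O(1)=O(\log^2n).$$

**(F2)** By Condition 2, an unused coordinate of $S$ has gain at least $cN$. It therefore beats every null candidate.

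**(F3)** If $t$ is resolved, then $\nu_t'/\nu_t\le1-c$. With $u_t$ oriented so that $u_t\cdot BU\ge0$, we have $\|u_t-BU1_t/\sqrt{fn_t}\|=O(\eta)$.

Let $J_t$ be the covariate chosen at $t$, with column $x_t$. Put $g_t=\mathrm{sign}(u_t\cdot x_t)\,x_t1_t$, where $\mathrm{sign}(0)=1$. The children of $t$ have indicators $(1_t\pm g_t)/2$. Writing $|t|$ for depth, the kernel of one tree therefore satisfies, for any $k_0\le D$,
$$K^{\rm tree}=2^{k_0-D}\sum_{|t|=k_0}1_t1_t^\top+\sum_{k=k_0}^{D-1}2^{k-D}\sum_{|t|=k}g_tg_t^\top.\tag{4}$$

### S.2 The selected column

Fix a unit $i$. Write $t_k,J_k,x_k$ for the node, chosen covariate and chosen column at depth $k$ on its path.

**Lemma S.1.** *For $D/2\le k\le D$, the node $t_k$ is resolved with probability at least $1-n^{-c}$. The same holds along the path of any fixed covariate vector.*

*Proof.* There is nothing to prove if $d=0$. Otherwise, each unresolved node is offered an unused coordinate of $S$ with conditional probability at least $\varepsilon$. By (F2), on $\mathcal R$ it then chooses such a coordinate. The failure probability is at most $P\{\mathrm{Bin}(k,\varepsilon)<d\}+P(\mathcal R^c)$. ∎

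Attach the candidate lists in advance to the positions in the binary tree. For a null covariate $j$, the *$j$-deleted tree* uses the same lists and subsample but never chooses $j$. It does not depend on the column $\xi^j$. Its path for unit $i$ agrees with the original path up to and including the node, if any, where the original chooses $j$.

Deleting one predictor is a familiar device (El Karoui et al., 2013). Part (a) below is a form of the principle that choosing among $m$ options uses at most $\log m$ of information (Russo and Zou, 2016). Part (b) shows that maximizing the gain uses nearly all of it. We write $\Pi_H$ for orthogonal projection onto $H$.

**Lemma S.2.** *Let $k<D$ and $y\ge0$.*

*(a) For each null $j$, let $H_j$ be a subspace of dimension at most four, determined by tree randomization and the data other than $\xi^j$. Then*
$$P\big(J_k\text{ is null},\ \|\Pi_{H_{J_k}}x_k\|^2>2L+y\big)\le CL^2e^{-y/4}.$$

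*(b) We have*
$$P\big(\mathcal R,\ \mathcal G_{t_k}(x_k)<\nu_{t_k}(2L-y)\big)\le CL^{3/2}e^{-y/2}.$$

*Proof.* (a) Let $x$ be a uniform sign vector, and let $G$ be standard normal on a fixed subspace $H$ of dimension at most four. For $0<\vartheta<1$,
$$Ee^{\vartheta\|\Pi_Hx\|^2/2}=Ee^{\sqrt\vartheta\,G\cdot x}\le Ee^{\vartheta\|G\|^2/2}\le(1-\vartheta)^{-2}.$$
Taking $\vartheta=1-1/L$ gives $P(\|\Pi_Hx\|^2>2L+y)\le eL^2m^{-1}e^{-y/4}$.

If $J_k=j$, then $j$ is on the list at depth $k$ of the $j$-deleted path. This event has probability $m/p$, and it and $H_j$ are jointly independent of $\xi^j$. Summing over $j$ proves (a).

(b) We may assume $y\le2L$. Condition on all $(O_{i'},B_{i'})$, on all lists, and on $J_0,\dots,J_{k-1}$ and their columns. The unused null columns are then independent. Column $j$ is uniform on the set $E_j$ of sign vectors that lose to the chosen column at each earlier node of the path where $j$ was offered. Let $\epsilon_j=1-2^{-n}|E_j|$.

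Replace $\xi^j$ by an independent copy. If $j$ was unused and the copy lies outside $E_j$, the new path chooses $j$ before depth $k$. The new data have the original law. Therefore
$$E\sum_{j\text{ unused}}\epsilon_j\le\sum_jP(j\in\{J_0,\dots,J_{k-1}\})\le D.$$

We use the following form of Cramér's theorem (Feller, 1943; see also Chen et al., 2013). For unit vectors $u$ and $z\ge0$, the ratio of $P(u\cdot x\ge z)$ to the standard normal tail at $z$ tends to one as $(1+z^3)\max_i|u_i|\to0$.

When $t_k$ and the root are regular, this applies with $z^2=2L-y$, because $L^{3/2}/\sqrt N\to0$. A uniform sign vector then satisfies $(u_{t_k}\cdot x)^2\ge2L-y$ with probability at least $2b/m$, where $b=c\,e^{y/2}/\sqrt L$. Column $j$ does so with conditional probability at least $2b/m-\epsilon_j$.

There are at least $m/2$ unused null candidates. The conditional probability that all fail is thus at most $\exp(-b+\sum_j\epsilon_j)$. By Markov's inequality, the probability in (b) is at most $e^{-b/2}+2D/b\le CD/b$. ∎

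For a resolved node, put
$$\theta_t=\sqrt{2L/(fn_t)},\qquad \zeta_t=g_t-\theta_tBU1_t.$$
The entries of $\zeta_t$ are bounded by two. The next lemma says that $\zeta_t$ has little alignment with any vector formed without the selected column.

**Lemma S.3.** *For each null $j$, let $a^{(j)}\in\mathbb R^n$ be a function of the data other than $\xi^j$. Define*
$$\Delta_t=\frac{(a^{(J_t)}\cdot\zeta_t)^2}{\|a^{(J_t)}1_t\|^2},$$
*with $0/0=0$. Summing over resolved nodes at any depth $k<D$, we have $E[1_{\mathcal R}\sum_t\Delta_t]\le C2^k\ell$.*

*Proof.* Work on the event that $\mathcal R$ holds and $t=t_k$ is resolved. Let $H=V_t+\mathrm{span}(a^{(J_t)}1_t)$. This equals $H_{J_t}$, where $H_j$ is built in the same way from the $j$-deleted path and $a^{(j)}$.

Let $y$ be the least nonnegative number such that $\|\Pi_Hx_t\|^2\le2L+y$ and $\mathcal G_t(x_t)\ge\nu_t(2L-y)$. Integrating the tails in Lemma S.2 shows that the expectation of $y$ on our event is at most $C\ell$.

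Write $I=(u_t\cdot x_t)^2$ and $I'=\|\Pi_Hx_t\|^2-I$. By (F1) and (F3),
$$I+I'\le2L+y,\qquad I+(1-c)I'\ge2L-y-C.$$
Hence $I'+|I-2L|\le C(1+y)$, and
$$\|\Pi_H(g_t-\sqrt{2L}\,u_t)\|^2=I'+(\sqrt I-\sqrt{2L})^2\le C(1+y).$$
By (F3), $\|\sqrt{2L}\,u_t-\theta_tBU1_t\|=O(1)$. Thus $\Delta_t\le C(1+y)$.

Finally, sum over $i$ and use that each node at depth $k$ contains at least $cn2^{-k}$ units on $\mathcal R$. ∎

### S.3 Averaging over trees

When $m$ is proportional to $p$, different trees examine many of the same columns. They nevertheless select different columns at large depth. As in Berman (1964), the reason is that imperfectly correlated statistics are rarely extreme together.

**Lemma S.4.** *Grow two independent trees on the same data, and let $D/2\le k<D$. With probability at least $1-n^{-c}$, the covariate $J_k$ of the first tree is not a null covariate used on the path of $i$ in the second tree.*

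*Proof.* Work on $\mathcal R$ for both trees. Suppose that a null $j$ is chosen at nodes $t$ and $t'$ of the two paths, and that these nodes fix different sets of null covariates. Say $t'$ fixes one that $t$ does not. Vectors in $V_{t'}$ then vanish on one of the corresponding halves of $t$.

By (F1), unit vectors in $V_t$ and $V_{t'}$ have inner product at most $3/4$. Consequently,
$$\|\Pi_{V_t}\xi^j\|^2+\|\Pi_{V_{t'}}\xi^j\|^2\le\tfrac74\|\Pi_{V_t+V_{t'}}\xi^j\|^2.$$
By (F1) and Lemma S.2(b) with $y=L/10$, both terms on the left exceed $1.8L$, except with probability $n^{-c}$. The squared norm on the right then exceeds $2.05L$. This has probability at most $n^{-c}$ by Lemma S.2(a), with $H_j$ built from the two $j$-deleted paths.

Take a union bound over the $D^2$ pairs of depths. Outside an event of probability $n^{-c}$, every null covariate common to the two paths is preceded by the same set of null covariates on both.

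Let $j_1,\dots,j_b=J_k$ be the null covariates of the first path up to depth $k$, so that $b\ge k+1-d$. If $j_b$ is common to the paths, then so are all its predecessors, and each has the same position in the two null sequences. In all but at most $d$ of its first $b$ steps, the second path must therefore be offered the next member of this sequence.

Given the data, the first tree and the earlier steps, each such offer has probability $m/p\le1-\varepsilon$. The remaining probability is at most $P\{\mathrm{Bin}(b,1-\varepsilon)\ge b-d\}\le n^{-c}$. ∎

**Lemma S.5.** *Let $k<D$ with $D-k$ fixed. Let $\bar g$ be the forest average of $\sum_tg_t$, where the sum is over resolved nodes at depth $k$. Put*
$$\theta(s)=\sqrt{\frac{2L\,2^{k-d}}{fnq(s)}}.$$
*Then $E\|\bar g-f\theta(S)U\|^2=O(2^k\ell)$.*

*Proof.* For one tree, let $\zeta=\sum_t\zeta_t$ over the same nodes, and put $\bar\zeta=E(\zeta\mid\text{data})$. Define $\bar\zeta^{(j)}$ in the same way from $j$-deleted trees. Deleting $j$ changes $\zeta_i$ only if $j$ is on the path of $i$. Hence
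$$|\bar\zeta_i-\bar\zeta_i^{(j)}|\le4P(j\text{ is on the path of }i\mid\text{data}).$$

Let $a$ equal $\bar\zeta^{(J_t)}$ on each resolved node $t$ at depth $k$, and $\bar\zeta$ elsewhere. Lemma S.4 gives
$$E\|a-\bar\zeta\|_1+E\|a-\bar\zeta\|^2\le Cn^{1-c}=o(2^k).$$
By Lemma S.3 and the Cauchy–Schwarz inequality,
$$\begin{aligned}
E\|\bar\zeta\|^2=E(\bar\zeta\cdot\zeta)&\le E\Big[1_{\mathcal R}\sum_t\Delta_t^{1/2}\|a1_t\|\Big]+o(2^k)\\
&\le C(2^k\ell)^{1/2}\big\{E\|\bar\zeta\|^2+o(2^k)\big\}^{1/2}+o(2^k).
\end{aligned}$$
It follows that $E\|\bar\zeta\|^2\le C2^k\ell$.

A resolved node at depth $k$ in stratum $s$ has $\theta_t=\theta(s)$, and $E(B_i\mid\text{data})=f$. By Lemma S.1, $E(\sum_tg_t\mid\text{data})$ therefore differs from $f\theta(S)U+\bar\zeta$ by a vector of mean squared norm $O(n^{1-c})$. Using $T$ trees adds at most $n/T\le2^D=O(2^k)$ to the mean squared error. ∎

### S.4 Proof of Theorem 3.1

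(a) At depth $k$, stratum $s$ contains at most $2^{k-d}$ resolved nodes. Apply the Cauchy–Schwarz inequality within a tree and Jensen's inequality across trees. The forest average of $\sum_{|t|=k}(r\cdot g_t)^2$ is at least
$$\sum_s2^{d-k}\Big(\sum_{S_i=s}r_i\bar g_i\Big)^2.$$
For fixed $D-k$, Lemma S.5 gives, uniformly in $r$,
$$2^{(d-k)/2}\sum_{S_i=s}r_i\bar g_i=\sqrt{\frac{2fL}{nq(s)}}\sum_{S_i=s}r_iU_i+O_P(\sqrt\ell)\,\|r\|.$$
Use $(x+y)^2\ge(1-\alpha/2)x^2-2y^2/\alpha$. Then sum over the levels in (4), with $D-k_0$ fixed and $2^{k_0-D}\le\alpha/2$. This proves (a).

(b) Apply (4) with $D-k_0=\lceil2\log_2\log n\rceil$. Since $E(h\mid S)=0$, every cell satisfies $(h\cdot1_t)^2\le Cn_t\log^2n$ on $\mathcal R$. The first term of (4) thus contributes $O(n)$ to $h^\top K^{\rm tree}h$. The same bound, applied to children, and Lemma S.1 show that unresolved nodes contribute $o(n)$ in expectation.

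For a resolved node in stratum $s$, define $\Delta_t$ with $a^{(j)}=h$. Regularity gives
$$|h\cdot g_t|\le\sqrt{n_t}\,\Big\{\sqrt{2fL}\,|E(hU\mid S=s)|+C+C\Delta_t^{1/2}\Big\}.$$
At each depth, the nominal sizes of these nodes sum to at most $nq(s)$. Square, sum and apply Lemma S.3 to obtain
$$E\Big[n^{-1}h^\top K^{\rm tree}h-(1+\alpha)2fL\,E\{E(hU\mid S)^2\}\Big]_+\le C\ell.$$
By convexity the same bound holds for $K$, which proves (b). ∎

### S.5 Proof of Theorem 3.2

We first bound the imbalance of the strata. Let $\iota$ be the indicator of the union of a tree's resolved leaves in stratum $s$. Then $(r\cdot\iota)^2\le2^Dr^\top K^{\rm tree}r$. Averaging over trees and using Lemma S.1 gives, uniformly in $r$,
$$\Big|\sum_{S_i=s}r_i\Big|\le\big(n\,r^\top Kr/N\big)^{1/2}+O_P(n^{-c})\sqrt n\,\|r\|.\tag{5}$$

Fix an arm $a$, and put $\delta_a^\perp(s)=\{a-\pi_1(s)\}\{\tau^\perp(s)-\tau(s)\}$. On this arm,
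$$U=\beta(S)\{Y-\mu_a(S)-\delta_a^\perp(S)\}.$$

**Comparison weights.** For a fixed function $\delta(s)$, let
$$\psi=\frac{1\{A=a\}}{\pi_a(S)}\Big[1+\frac{\delta(S)\{Y-\mu_a(S)\}}{\sigma_a^2(S)}\Big],\qquad v^\delta=\frac{\psi}{\sum_i\psi_i},\qquad h=\psi-1.\tag{6}$$
Then $E(h\mid S)=0$ and $E(hU\mid S)=\beta(\delta-\delta_a^\perp)$. The vector $v^\delta-\mathbf 1/n$ differs from $h/n$ by $O_P(1/n)$ in norm, and $\|K\|\le n$. Theorem 3.1(b) therefore gives, for each $\alpha>0$,
$$\Phi_a(v^\delta)\le(1+\alpha)2fL\,E\{\beta^2(\delta-\delta_a^\perp)^2\}+\gamma P_a^2\,E\Big\{\frac{1+\delta^2/\sigma_a^2}{\pi_a}\Big\}+o_P(\gamma)+O_P(\ell).\tag{7}$$

Taking $\delta=\delta_a^\perp$ shows that the minimizer $\hat v$ has $\Phi_a(\hat v)=O_P(\gamma+\ell)$. With $\hat r=\hat v-\mathbf 1/n$, it follows that
$$n\|\hat r\|^2\le n\|\hat v\|^2=O_P(1+\ell/\gamma).$$
By (5) and Condition 4, $\sum_{S_i=s}\hat v_i\overset{p}{\to}q(s)$. Define
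$$\hat\delta(s)=q(s)^{-1}\sum_{S_i=s}\hat v_i\{Y_i-\mu_a(s)\}.$$
Then
$$\begin{aligned}
\sum_i\hat v_iY_i&=\sum_sq(s)\{\mu_a(s)+\hat\delta(s)\}+o_P(1),\\
\sum_{S_i=s}\hat r_iU_i&=q(s)\beta(s)\{\hat\delta(s)-\delta_a^\perp(s)\}+o_P(1).
\end{aligned}\tag{8}$$

**The case $\kappa=0$.** Theorem 3.1(a) gives
$$\sum_s\Big(\sum_{S_i=s}\hat r_iU_i\Big)^2=O_P\Big(\frac{\gamma+\ell+\ell^2/\gamma}{L}\Big)=o_P(1).$$
By (8), $\hat\delta\overset{p}{\to}\delta_a^\perp$.

**The case $\kappa>0$.** Now $\ell/\gamma\to0$, so $n\|\hat v\|^2$ and $\hat\delta$ are $O_P(1)$. The vectors $1\{S=s,A=a\}$ and $\{Y-\mu_a(s)\}1\{S=s,A=a\}$ are asymptotically orthogonal. Their squared norms are asymptotic to $nq\pi_a$ and $nq\pi_a\sigma_a^2$. Projecting $\hat v$ onto them gives
$$n\|\hat v\|^2\ge\sum_s\frac{q(s)}{\pi_a(s)}\Big\{1+\frac{\hat\delta(s)^2}{\sigma_a^2(s)}\Big\}-o_P(1).$$
Define
$$Q(\delta)=\sum_sq(s)\Big[\frac{2f}\kappa\beta(s)^2\{\delta(s)-\delta_a^\perp(s)\}^2+\frac{P_a^2}{\pi_a(s)}\Big\{1+\frac{\delta(s)^2}{\sigma_a^2(s)}\Big\}\Big].$$
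Since $\alpha$ is arbitrary, Theorem 3.1(a), (7) and (8) imply
$$Q(\hat\delta)-o_P(1)\le\Phi_a(\hat v)/\gamma\le\min_\delta Q(\delta)+o_P(1).$$
The quadratic $Q$ is strictly convex and has minimizer $\omega_a\delta_a^\perp$. Thus $\hat\delta\overset{p}{\to}\omega_a\delta_a^\perp$.

In both cases, (8) gives
$$\hat\tau_w\overset{p}{\to}\tau+E(\omega_1\delta_1^\perp-\omega_0\delta_0^\perp),$$
which is the stated limit. ∎

For the remark on nonnegative weights, note that the case $\kappa=0$ used only a bounded $\psi$ supported on the arm with $E(\psi\mid S)=1$ and $E(\psi U\mid S)=0$. Under the stated support condition, such a $\psi$ can be taken nonnegative. Within each stratum, mix the normalized indicators of outcomes above and below the required mean.

### S.6 Proof of Proposition 1

(a) On $\mathcal R$, the fitted value in a resolved leaf is within $O(\eta)$ of $E(Z\mid S)$. All fitted values are bounded when $\hat\sigma_A,\hat\sigma_Y$ are near their limits. Apply Lemma S.1 and Jensen's inequality.

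(b) For one tree, the optimal weights are constant on each leaf within an arm. Let leaf $t$ contain a fraction $p_t$ of the sample and $n_{t,a}>0$ units of arm $a$. Its total weight is
$$W_t=\frac{p_t+b}{1+\gamma(n_a/n)^2/n_{t,a}},$$
where the sum constraint forces the multiplier $b$ to be nonnegative. The weights are therefore nonnegative, and the estimator is bounded.

On $\mathcal R$, comparison with the leaf totals $p_t$ gives $\sum_t(W_t-p_t)^2\le C\gamma/n$. Hence $\sum_t|W_t-p_t|\le C\sqrt{\gamma/N}\to0$. In a resolved leaf, the arm's mean outcome is within $O(\eta)$ of $\mu_a(s)$. With Lemma S.1, this gives convergence to $\tau$ in mean. Convergence in mean passes to the average over trees.

(c) Take $\delta=0$ in (6). Given the forest and the new covariates, the $h_i$ are independent and centered, so $E(h^\top Kh)=O(n)$. Hence $\Phi_a(\hat v)=O_P(1+\gamma)$. Inequality (5) still holds, so the strata are asymptotically balanced.

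The weights now depend on the new sample only through $(X_i,A_i)$. Consequently $\hat\delta=O_P(\|\hat v\|)=o_P(1)$, and (8) gives consistency. ∎

### S.7 Proof of Theorem 3.3

Let $\tilde A,\tilde Y$ be centered and standardized in the population, and put $U_\pm=(\tilde A\pm\tilde Y)/\sqrt{2(1\pm\rho)}$. For a bounded centered $h$, we first show that
$$\|Kh-\mathcal Kh\|=o_P(\sqrt n),\qquad\text{where}\quad \mathcal Kh=h+\sum_\pm(M_\pm-1)E(hU_\pm)\,U_\pm.\tag{9}$$

**Reduction to fresh columns.** On $\mathcal R$, we have $|(K^{\rm tree}h)_i|\le b_n:=C_0\sqrt N\log n$. We may therefore clip this variable at $\pm b_n$. We make three replacements, each with error $o(1)$ in mean square.

1. Replace the forest average by its expectation given the data. The variance is at most $b_n^2/T$.
2. Average over the null columns as well. A given column is examined on the path of $i$ with probability $O(D/p)$, so changing it changes the expectation by $O(b_nD/p)$. The Efron–Stein inequality bounds the variance given $O_1,\dots,O_n$ by $Cb_n^2D^2/p$.
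3. Replace the tree by one that uses a fixed new block of $m$ columns at each depth. The lists along the original path are independent of the data and are disjoint except with probability $O(D^2/p)$. By exchangeability of the columns, the error is $O(b_nD^2/p)$.

For the new tree, apply (4) with $k_0=0$. Its first term contributes $2^{-D}\sum_ih_i=o_P(1)$ to each coordinate. Nodes at one depth are disjoint, and the coefficients $2^{k-D}$ sum to $1-o(1)$. By Jensen's inequality, it suffices to prove
$$\big\|E\{g_t(g_t\cdot h)\}-1_t\,\mathcal Kh\big\|=o(\sqrt{n_t})\tag{10}$$
along every sequence of regular nodes with regular roots. The expectation is over the node's $m$ fresh columns.

**One node.** Extend $(U_+,U_-)$, if needed, to a bounded centered orthonormal triple $\mathbf U$ with $h=\mathbf b\cdot\mathbf U$. For a uniform sign vector $x$, the vector
$$\Theta=n_t^{-1/2}\sum_{i\in t}x_i\mathbf U_i$$
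converges in law to a standard normal vector $G$ and has bounded fourth moments. The gain of $x$ is $(1+\rho)\Theta_+^2+(1-\rho)\Theta_-^2+o_P(1)$, and its limit law is continuous.

The selected column therefore has a density $F_n(x)\le m$ with respect to the uniform law, and $F_n(x)-F(\Theta)\overset{p}{\to}0$. Here $F$ is the bounded continuous density of the selected Gaussian vector with respect to the law of $G$. By sign symmetry,
$$E\{F(G)GG^\top\}=\mathrm{diag}(M_+,M_-,1).$$

Coordinate $i\in t$ of the expectation in (10) is $\sqrt{n_t}\,E\{x_iF_n(x)\,\mathbf b\cdot\Theta\}$. Choose a smooth, compactly supported $\varphi$ such that $\varphi(G)$ is within $\alpha$ of $F(G)\,\mathbf b\cdot G$ in $L^2$. The $x_i$ are orthonormal. By Bessel's inequality, replacing $F_n\,\mathbf b\cdot\Theta$ by $\varphi(\Theta)$ changes the vector by at most $\{\alpha+o(1)\}\sqrt{n_t}$ in norm.

Taylor's formula gives
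$$\sqrt{n_t}\,E\{x_i\varphi(\Theta)\}=\mathbf U_i\cdot E\nabla\varphi(\Theta)+O(n_t^{-1/2}).$$
By Gaussian integration by parts, $E\nabla\varphi(\Theta)\to E\{G\varphi(G)\}$. This limit is within $\alpha$ of $\mathrm{diag}(M_+,M_-,1)\,\mathbf b$. Letting $\alpha\to0$ proves (10), and hence (9).

**The weights.** In the treated arm, take
$$\psi=2A\Big\{1+\frac{(y-\rho)(\tilde Y-\rho)}{1-\rho^2}\Big\},\qquad v^0=\frac\psi{\sum_i\psi_i},\qquad h=\psi-1,$$
so that $E(\psi\tilde Y)=y$. On $\mathcal R$ we have $\|K\|\le2N$. Thus (9) gives
$$\tfrac12\nabla\Phi_1(v^0)=\mathcal Kh+\gamma\psi/4+o_P(\sqrt n)$$
in norm. On the treated arm, the leading term is affine in $\tilde Y$. Its slope vanishes when
$$(4+\gamma)(y-\rho)+(1-\rho)(M_+-1)(1+y)-(1+\rho)(M_--1)(1-y)=0,$$
that is, when
$$y=\rho-\frac{(1-\rho^2)(M_+-M_-)}{2+\gamma+(1-\rho)M_++(1+\rho)M_-}.$$
For this $y$, the gradient along the constraint set has norm $o_P(\sqrt n)$. Strong convexity of (1) gives $\|\hat v-v^0\|=o_P(n^{-1/2})$. The weighted treated mean of $\tilde Y$ therefore tends to $y$. Changing the signs of $\tilde A$ and $\tilde Y$ gives $-y$ for the controls. Hence $\hat\tau_w\overset{p}{\to}2\sigma_Yy$.

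**Sign of the bias.** The selection criterion is $(G_+^2+G_-^2)+\rho(G_+^2-G_-^2)$. For $\rho>0$, the selected value of $G_+^2-G_-^2$ is at least the value selected under $-\rho$. If $m\ge2$, it is larger with positive probability. By symmetry the two values have opposite means, so $M_+>M_-$. The case $\rho<0$ is symmetric.

**Small effects.** Write $(\sqrt{1+\rho}\,G_+,\sqrt{1-\rho}\,G_-)=\sqrt R\,(\cos\vartheta,\sin\vartheta)$. Selection depends only on $R$. Given $R$, the density of $\vartheta$ is proportional to
$$\exp\Big\{\frac{\rho R\cos2\vartheta}{2(1-\rho^2)}\Big\},$$
so $E(\cos2\vartheta\mid R)=\rho R/4+o(\rho)$.

At $\rho=0$, the selected $R/2$ is the maximum of $m$ standard exponential variables. It has mean $H_m$ and second moment $H_m^2+H_m'$. Dominated convergence gives $M_\pm\to H_m$ and
$$(1+\rho)M_+-(1-\rho)M_-=\rho(H_m^2+H_m')+o(\rho).$$
Thus $M_+-M_-=\rho(H_m^2+H_m'-2H_m)+o(\rho)$, which yields (3).

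At $\gamma=0$, the numerator of (3) is positive for $m\le3$ and decreasing for $m\ge4$. It is approximately $0.022$ at $m=33$ and $-0.103$ at $m=34$. ∎
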